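# Fused Gromov-Wasserstein barycenters of structured objects: quadratic and superpolynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $K$ measures with $n$ atoms have a Wasserstein barycenter with at most $Kn$ atoms. Fused Gromov-Wasserstein (FGW) barycenters are computed with a number of nodes fixed in advance, and we ask how large this number must be for the result to be exact. For the loss exponent $q=2$, we show that $K^2n^2$ nodes suffice, and that this is optimal up to a factor $O(\log^2(Kn))$ when $K\ge\log^2 n$. For every other $q\ge1$, no polynomial in $K$ and $n$ suffices. When $1\le q<2$, as many as $n^{c\sqrt K}$ nodes can be needed even if every input structure is a regular simplex.

*Keywords:* Optimal transport. Fused Gromov-Wasserstein distance. Barycenters. Sparsity.

## 1 Introduction

Averaging graphs, meshes or time series requires deciding how many nodes the average should have. For plain distributions, optimal transport answers this question. Wasserstein barycenters come from a multi-marginal linear program [1], whose vertices give barycenters with at most $K(n-1)+1$ atoms [2]. This argument works for every exponent of the ground cost.

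For objects that carry both features and a structure, Vayer, Chapel, Flamary, Tavenard and Courty [14] developed the FGW distance. Their geodesics live on the Cartesian product of the endpoints. To avoid this product they turn, as Peyré, Cuturi and Solomon [10] did for the Gromov-Wasserstein distance, to Fréchet means with a prescribed number of nodes [14, Sections 3.3 and 4.3]. They do not say which number is enough.

Later work points towards sparsity. Chowdhury and Needham observed couplings with linear support in experiments [6] and proved sparsity for heat kernels [7]. Beier, Beinert and Steidl [4] gave a multi-marginal formulation of Gromov-Wasserstein barycenters. When the loss is concave, some optimal coupling is a vertex of the transport polytope. Vayer [13] reviews this argument and gives non-metric examples where its conclusion fails. We know of no published superlinear lower bound on the size of barycenters of metric inputs.

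We show that the Wasserstein bound fails for FGW at every exponent, and that a polynomial bound holds only at $q=2$. We first reduce the problem to finding sets of tuples on which the loss is strictly convex. We then state the bounds and illustrate them on small examples. The proofs are gathered in Section 5.

**Notations.** For a kernel $Q$ and a signed measure $\Delta$ on a finite set, $Q[\Delta]=\sum_{x,x'}Q(x,x')\Delta(x)\Delta(x')$. On a product $X_1\times\dots\times X_K$, a function $\sum_k g_k(x_k)$ or a kernel $\sum_k g_k(x_k,x'_k)$ is called *separable*. For two words $s,s'$ of equal length, $H(s,s')$ is the fraction of positions where they differ.

**Assumption.** We fix $\alpha\in(0,1)$ and $q\ge1$. Constants $c>0$, and the thresholds implied by "large", depend only on $q$.

## 2 Structured objects and their barycenters

We work in the setting of [14, Section 4.3], with Euclidean features and outer exponent $p=1$.

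**Definition 1 (Structured objects and FGW).** A structured object $\mu=(X,C,a,h)$ is a finite metric space $(X,C)$ with features $a:X\to\mathbb R^d$ and a positive probability vector $h$. For two such objects,
$$d_{FGW}(\mu,\tilde\mu)=\min_{\pi}\sum_{x,y,x',y'}\Big((1-\alpha)\|a(x)-\tilde a(y)\|^q+\alpha|C(x,x')-\tilde C(y,y')|^q\Big)\pi(x,y)\pi(x',y'),$$
where $\pi$ ranges over the couplings of $h$ and $\tilde h$.

**Definition 2 (Barycenter size).** Let $\mu_k=(X_k,C_k,a_k,h_k)$, $1\le k\le K$, be structured objects, with weights $\lambda_k>0$ summing to one. A *barycenter* is a minimizer of
$$J(\mu)=\sum_k\lambda_k\,d_{FGW}(\mu,\mu_k)$$
over structured objects of all sizes. Let $N_q(K,n)$ be the least $N\le\infty$ such that every such problem, with $|X_k|\le n$ and any $d$, has a barycenter with at most $N$ nodes.

Repeating an input and splitting its weight does not change $J$. Hence $N_q$ is nondecreasing in $K$, as well as in $n$.

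### 2.1 Background on the multi-marginal problem

Let $\Pi$ be the polytope of probability measures on $X_1\times\dots\times X_K$ with marginals $h_k$. For tuples $x,x'$ and $\pi\in\Pi$, put
$$f(x)=\min_{a\in\mathbb R^d}\sum_k\lambda_k\|a-a_k(x_k)\|^q,\qquad L(x,x')=\min_{t\in\mathbb R}\sum_k\lambda_k|t-C_k(x_k,x'_k)|^q,\tag{1}$$
$$E(\pi)=(1-\alpha)\langle f,\pi\rangle+\alpha L[\pi].$$
Separable terms in $f$ or $L$ only add a constant to $E$. The following reduction is standard [1, 4].

**Proposition 1 (Multi-marginal reduction).** Every $\mu$ satisfies $J(\mu)\ge\min_\Pi E$. Suppose that $\pi$ minimizes $E$ and that minimizers $t(x,x')$ in (1) can be chosen to form a metric on $\operatorname{supp}\pi$. Then $\min J=\min E$, and some barycenter has $|\operatorname{supp}\pi|$ nodes.

### 2.2 Prescribing the nodes of a barycenter

**Definition 3 (Designs).** A *design* is a set $S\subset X_1\times\dots\times X_K$ that projects onto each factor and is the common zero set of finitely many separable functions. We write $Z(S)$ for the space of signed measures on $S$ whose $K$ marginals vanish.

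Any condition $g(x_k)=g'(x_l)$ becomes a separable equation once the values of $g$ and $g'$ are numbered. We usually present a design as an abstract set $S$ with $K$ maps, called *views*, whose images are the sets $X_k$.

**Proposition 2 (Realization of a design).** Let $S$ be a design with $K\ge3$, and let $h_k$ be the marginals of the uniform measure on $S$. For small $\varepsilon>0$, let $C_k^\varepsilon$ be metrics on $X_k$ and let $\lambda_k^\varepsilon$ be weights, all below $1/2$ if $q=1$. Let $L^\varepsilon$ be the resulting cost (1). Assume:

1. There are $\eta_\varepsilon>0$ and separable kernels $R^\varepsilon$ such that $(L^\varepsilon-R^\varepsilon)/\eta_\varepsilon$ converges on $S\times S$, as $\varepsilon\to0$, to a symmetric kernel $Q$. This kernel has constant row sums, and $Q[\Delta]>0$ for all nonzero $\Delta\in Z(S)$.
2. For small $\varepsilon$, minimizers $t(x,x')$ can be chosen to form a metric on $S$, and $0$ is not a minimizer for distinct $x,x'\in S$.

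Then, for small $\varepsilon$, there are features for which barycenters exist and all of them have at least $|S|$ nodes.

The conclusion also holds when the structure of the barycenter may be any real matrix, as in the usual algorithms. All our lower bounds therefore apply to that variant too.

## 3 Size of FGW barycenters

### 3.1 The quadratic case

**Theorem 1 (Quadratic size).** For $K\ge2$ we have $N_2(K,n)\le\binom K2n^2$. For large $K$ and $n$,
$$N_2(K,n)\ \ge\ c\,\frac{K^2\,n^{2-7/\sqrt K}}{\log^2(Kn)}.$$

When $K\ge\log^2n$, the two bounds differ by a factor $O(\log^2(Kn))$. The upper bound is a dimension count. The lower bound rests on a metric, built as a sum of many small ones, whose distance matrix has very few negative eigenvalues. Matrices with this property, but without the triangle inequality, were studied in [5].

### 3.2 Exponents below two

**Theorem 2 (Superpolynomial size for $q<2$).** Let $1\le q<2$. For large $K$ and $n$,
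$$N_q(K,n)\ge n^{c\sqrt K}.$$
The bound is witnessed by inputs that each have a uniform histogram and a single nonzero distance.

This range contains $q=1$, the exponent for which [14] proves the triangle inequality for FGW.

### 3.3 Exponents above two

**Theorem 3 (Superpolynomial size for $q>2$).** Let $q>2$. For large $K$ and $n$,
$$N_q(K,n)\ge n^{c\log^2K}.$$
If moreover $n\ge2^K$, then $N_q(K,n)\ge n^{K^c}$.

Together, the three theorems give a dichotomy.

**Corollary.** $N_q(K,n)$ is bounded by a polynomial in $K$ and $n$ if and only if $q=2$. For $q\ne2$, it is superpolynomial in $K$ already for one fixed $n$.

## 4 Examples

**Four objects with $n^{3/2}$ barycenter nodes.** Let $q=2$, $n=b^2$ and $S=\{(u,y)\in\mathbb Z_b^2\times\mathbb Z_b\}$. Take the four views
$$u,\qquad(u_1,y),\qquad(u_2,y),\qquad(u_1+u_2,y),$$
with equal weights. They form a design.

For $u\ne u'$, let $A(u,u')=1$ if $u$ and $u'$ agree on one of the forms $u_1$, $u_2$, $u_1+u_2$, and let $A(u,u')=2$ otherwise. If $E_i$ is the indicator of agreement on the $i$-th form, then
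$$A=2-E_1-E_2-E_3+\mathbf 1_{u=u'}.$$
Give the first view the metric $A$ and the others the constant distance $\varepsilon$, and add $B=\mathbf 1_{y\ne y'}$ to the second. The limit kernel is $Q=-(A+B)^2$. For $\Delta\in Z(S)$,
$$Q[\Delta]=2\sum_yA[\Delta(\cdot,y)]=2\|\Delta\|_2^2.$$
Proposition 2 gives $N_2(4,n)\ge n^{3/2}$. Four objects with 100 nodes can thus require 1000 nodes, whereas 397 atoms suffice for any Wasserstein barycenter problem of that size.

**Structures of negative type.** Let $q=2$ and suppose that all $C_k$ are conditionally negative semidefinite, as Euclidean and tree metrics are. Then $(C_kC_l)[\Delta]\ge0$ whenever $\Delta$ has zero marginals, so $E$ is concave on $\Pi$ (compare [13]). Some vertex is optimal, and $K(n-1)+1$ nodes suffice. By Theorem 2, this fails for every $q<2$, even for simplices.

**The median.** The mechanism of Theorem 2 is explicit when $q=1$. Let $\rho$ be the measure on $(0,2]$ with $\rho((t,2])=(2t+2)^{-1/2}$ for $0\le t<2$. Attach to each position of a word simplices whose side lengths are distributed according to $\rho$, and put the remaining weight at distance $0$.

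For two words with $H>1/\sqrt2$, the median in (1) is $2H^2-1$, and $L=\kappa H-2H^2-1$ for a constant $\kappa$. For equal words, however, $L$ is $0$ rather than $-1$. On a code of large minimum distance, $L$ is therefore a quadratic polynomial in $H$ plus the identity matrix. Once the pairwise marginals are fixed, only the identity matters, and it spreads the mass over the whole code.

## 5 Proofs of the size bounds

We often use the fact that a symmetric kernel with zero diagonal is a metric if its other values lie in an interval $[\tau,2\tau]$ with $\tau>0$.

### 5.1 Proof of Proposition 1: Multi-marginal reduction

Let $\mu=(X,C,a,h)$, and let $\pi_k$ be optimal couplings of $\mu$ with $\mu_k$. Glue them into
$$\Theta(z,x)=h(z)\prod_k\frac{\pi_k(z,x_k)}{h(z)},$$
and let $\pi\in\Pi$ be the $x$-marginal of $\Theta$. Then
$$J(\mu)=\sum_{z,x,z',x'}\Theta(z,x)\Theta(z',x')\sum_k\lambda_k\Big((1-\alpha)\|a(z)-a_k(x_k)\|^q+\alpha|C(z,z')-C_k(x_k,x_k')|^q\Big)\ge E(\pi).\tag{2}$$

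Conversely, let $\pi$ be a minimizer as in the statement. Equip $\operatorname{supp}\pi$ with the histogram $\pi$, the metric $t$ and the minimizing features of (1). The projections $x\mapsto x_k$ define couplings whose total cost is $E(\pi)$. ∎

### 5.2 Proof of Proposition 2: Realization of a design

**The face defined by $S$.** Let $\Pi_S$ be the set of $\pi\in\Pi$ supported in $S$, and let $\pi_0$ be uniform on $S$. Since $Q$ has constant row sums,
$$Q[\pi_0+\Delta]=Q[\pi_0]+Q[\Delta]\qquad(\Delta\in Z(S)).$$
So $Q[\cdot]$ is strictly convex on $\Pi_S$, with minimizer $\pi_0$. Positive definiteness is an open condition, and a unique minimizer on a compact set is stable under small perturbations. Hence, for small $\varepsilon$, the function $L^\varepsilon[\cdot]$ has a unique minimizer on $\Pi_S$, whose support is $S$. We fix such an $\varepsilon$ and drop it from the notation.

**The features.** Let $M$ be the sum of the squares of the separable functions defining $S$. It vanishes on $S$, is positive elsewhere, and is a sum of functions of two coordinates. We claim that for every $\Lambda>0$ there are features with
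$$f=\text{separable}+\Lambda M+e,\qquad\|e\|_\infty\text{ arbitrarily small}.\tag{3}$$

Take a strictly convex planar polygon with side vectors $z_1,\dots,z_K$. If $q=1$, choose it with $\|z_k\|=\lambda_k$, which is possible because all $\lambda_k<1/2$. Choose $p_k\ne0$ with $\lambda_k\|p_k\|^{q-2}p_k=z_k$, of unit length if $q=1$. The function $F(p)=\sum_k\lambda_k\|p-p_k\|^q$ has gradient $-q\sum_k z_k=0$ at the origin. It is strictly convex, since for $q=1$ the $p_k$ are not collinear. So $0$ is its unique minimizer.

For vectors $v_k(x_k)$ to be chosen and $\theta>0$, set $a_k(x_k)=\theta^{-2/q}\big(p_k,\theta v_k(x_k)\big)$. Then
$$f(x)=\theta^{-2}\min_{p,v}\sum_k\lambda_k\big(\|p-p_k\|^2+\theta^2\|v-v_k(x_k)\|^2\big)^{q/2}.$$
As $\theta\to0$, the minimizing $v$ stays in the convex hull of the $v_k(x_k)$, and the minimizing $p$ tends to $0$. Expand in $\theta^2$, using $F(p)\ge F(0)$ for the lower bound and $p=0$ for the upper bound. With $\omega_k=\lambda_k\|p_k\|^{q-2}$, this gives
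$$f(x)=\theta^{-2}F(0)+\frac q2\min_v\sum_k\omega_k\|v-v_k(x_k)\|^2+o(1).$$
Up to separable terms, the middle term equals
$$-\frac{q}{\sum_k\omega_k}\sum_{k<l}\omega_k\omega_l\,\langle v_k(x_k),v_l(x_l)\rangle .$$
These inner products can be prescribed freely, because any symmetric matrix becomes a Gram matrix when its diagonal is large enough. This proves (3).

**All minimizers have support $S$.** Let $m_0>0$ be a lower bound for $\langle M,\cdot\rangle$ on the vertices of $\Pi$ outside $\Pi_S$. Write $\pi\in\Pi$ as a convex combination of vertices, and replace those outside $\Pi_S$ by $\pi_0$. This gives $\pi'\in\Pi_S$ with
$$\|\pi-\pi'\|_1\le2\langle M,\pi\rangle/m_0.$$
For $\|e\|_\infty\le1$, the function $(1-\alpha)\langle e,\cdot\rangle+\alpha L[\cdot]$ is Lipschitz on $\Pi$, with a constant independent of $e$ and $\Lambda$. For large $\Lambda$ we thus have $E(\pi')<E(\pi)$ unless $\pi\in\Pi_S$. Fix such a $\Lambda$. If $e$ is small enough, the first step shows that every minimizer of $E$ has support exactly $S$.

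**Counting nodes.** By Proposition 1 and assumption 2, barycenters exist and $\min J=\min E$. Let $\mu$ be any barycenter. Then equality holds in (2), and $\pi$ has support $S$. Moreover, $C(z,z')$ is a minimizer in (1) whenever $\Theta(z,x)\Theta(z',x')>0$.

Taking $(z',x')=(z,x)$ gives $C(z,z)=0$, even if $C$ was not assumed to be a metric. By assumption 2, no node $z$ can then be glued to two different tuples. Every tuple of $S$ is glued to some node, so $|X|\ge|S|$. ∎

### 5.3 Proof of Theorem 1: Quadratic size

**Upper bound.** For $q=2$,
$$f=\sum_{k<l}\lambda_k\lambda_l\|a_k-a_l\|^2,\qquad L=\sum_{k<l}\lambda_k\lambda_l(C_k-C_l)^2.$$
So $E(\pi)$ depends only on the pairwise marginals of $\pi$. The nonnegative measures with the same pairwise marginals as a given minimizer form a polytope defined by at most $\binom K2n^2$ equations. A vertex of it has at most that many atoms. The unique minimizer $t=\sum_k\lambda_kC_k$ in (1) is a metric, so Proposition 1 applies.

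**Lower bound.** Let $U=\mathbb F_2^m$. For $\xi\in\mathbb F_2^m$, write $|\xi|$ for its number of nonzero entries, and put
$$\chi_\xi(u)=(-1)^{\xi\cdot u},\qquad D_\xi(u,u')=\frac{1-\chi_\xi(u)\chi_\xi(u')}2.$$

**Lemma 1.** Let $3\le k\le m+3$. There is a kernel $A=\sum_{\xi\ne0}\sigma_\xi D_\xi$ on $U$, with $\sigma_\xi<0$ whenever $|\xi|\ge3$, that is a sum of $2^{m-k+3}$ pullbacks of metrics on at most $2^k$ points.

*Proof.* Let $\mathcal B$ be a linearly independent family with span $W$. Let $T$ consist of the elements of $\mathcal B$ and the sums of two distinct ones. Then $\sum_{\eta\in T}D_\eta$ is a metric on $U/W^\perp$, which has $|W|$ points.

Its triangle inequalities between distinct points are strict. Indeed, let $w,w'\notin W^\perp$ be two consecutive differences. The slack is twice the number of $\eta\in T$ with $\eta\cdot w=\eta\cdot w'=1$. Pick $\eta_1,\eta_2\in\mathcal B$ with $\eta_1\cdot w=\eta_2\cdot w'=1$. Then one of $\eta_1$, $\eta_2$, $\eta_1+\eta_2$ is such an element. It follows that, for small $\theta>0$,
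$$A_{\mathcal B}=\sum_{\eta\in T}D_\eta-\theta\sum_{\eta\in W\setminus(T\cup\{0\})}D_\eta$$
is still a metric on $U/W^\perp$.

Call the last $k-3$ coordinates *inner* and the others *outer*. Starting from $A=0$, we process the $2^{m-k+3}$ outer vectors $\xi$ in order of increasing $|\xi|$. We maintain the following property: $\sigma_\eta\le0$ whenever $|\eta|\ge3$, with strict inequality if the outer part of $\eta$ has been processed.

If $|\xi|\le2$, split $\xi$ into unit vectors. Otherwise split it into three nonzero vectors with disjoint supports. Let $\mathcal B$ consist of these pieces and the inner unit vectors, so that $|W|\le2^k$.

Every $\eta\in T$ with $|\eta|\ge3$ has an outer part of weight less than $|\xi|$, so its coefficient is already negative. Add to $A$ a positive multiple of $A_{\mathcal B}$ small enough to keep these coefficients negative. Every $\eta$ with outer part $\xi$ and $|\eta|\ge3$ lies in $W\setminus T$, so its coefficient becomes negative. The property is preserved. ∎

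We build a design on $S=U\times Y$, where $Y$ is a finite set. To *record* a function $\varphi$ on $S$, split its values into blocks of at most $n-1$ values. For each block, take the view that equals $\varphi$ when $\varphi$ lies in that block and equals a symbol $*$ otherwise. A function with $v$ values needs $\lceil v/(n-1)\rceil$ views.

Let $k=\lfloor\log_2n\rfloor$, and divide the $m$ coordinates into $g\ge2$ groups of size at most $\lceil m/g\rceil$. We use the following views, all with equal weights.

- The views of Lemma 1, with their metrics. These sum to $A(u,u')$.
- Views recording $y$, with distance $1$ between values and distance $1/2$ to $*$. These metrics sum to $B=\mathbf 1_{y\neq y'}$.
- Views recording $u$, and views recording $(u_I,y)$ for each union $I$ of two groups. These have constant distance $\varepsilon$.

This is a design. Requiring that exactly one view of a recorded function differ from $*$ is a separable equation. Under these equations, every real function of a recorded value is separable. The conditions that all views be consistent with one pair $(u,y)$ are then separable too.

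Assumption 2 of Proposition 2 always holds for $q=2$. Up to a separable kernel and a positive factor, $L^\varepsilon$ tends to $Q=-(A+B)^2$, which has constant row sums.

Let $\Delta\in Z(S)$. Its $u$- and $y$-marginals vanish, so $A[\Delta]=A^2[\Delta]=B^2[\Delta]=0$, where products of kernels are entrywise. Its $(u_I,y)$-marginals vanish, so each $\Delta(\cdot,y)$ is orthogonal to all $\chi_\xi$ with $|\xi|\le2$. Therefore
$$Q[\Delta]=2\sum_yA[\Delta(\cdot,y)]=-\sum_y\sum_{|\xi|\ge3}\sigma_\xi\,\langle\chi_\xi,\Delta(\cdot,y)\rangle^2,$$
which is positive unless $\Delta=0$. Proposition 2 gives a problem whose barycenters all have at least $2^m|Y|$ nodes.

It remains to choose the parameters:
$$m=k-3+\lfloor\log_2(K/4)\rfloor,\qquad g=\min\big(m,\lfloor\sqrt K/3\rfloor\big),\qquad|Y|=\Big\lfloor\frac{Kn}{16g^2\,4^{\lceil m/g\rceil}}\Big\rfloor.$$
Then $Kn/128\le2^m\le Kn/32$. Lemma 1, the recording of $u$ and the recording of $y$ each use at most $K/4$ views. The pairs $(u_I,y)$ use at most $\frac{g^2}2\big(\frac K{8g^2}+1\big)\le K/4$ views.

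If $g=m$, then $4^{\lceil m/g\rceil}=4$. Otherwise $g\ge2\sqrt K/7$ for large $K$, and
$$4^{\lceil m/g\rceil}\le4(Kn)^{2/g}=O\big(n^{7/\sqrt K}\big).$$
Since $g\le\log_2(Kn)$, we get $|Y|\ge cKn^{1-7/\sqrt K}/\log^2(Kn)$, and the lower bound follows. ∎

### 5.4 Proof of Theorem 2: Superpolynomial size for $q<2$

We use two classical results.

- **Pólya and Szegő [11].** Let $0<\nu<1$, and let $P_i$ be the Gegenbauer polynomials, orthogonal for the weight $(1-y^2)^{(\nu-1)/2}$. For $|t|\le1$,
$$\int_{-1}^1|t-y|^{-\nu}P_i(y)(1-y^2)^{\frac{\nu-1}2}\,dy=\frac{\pi\,\Gamma(i+\nu)}{\cos(\pi\nu/2)\,\Gamma(\nu)\,i!}\,P_i(t).\tag{4}$$
- **Richter [12] (see also [3]).** Given a finite positive measure and $M$ integrable functions, some positive measure with at most $M$ atoms has the same $M$ integrals. The atoms can be taken in any set of full measure.

For a finite signed measure $\rho$ with compact support, write
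$$\Psi_\rho(t)=\int\big(|t-a|^q-|t|^q\big)\,d\rho(a).$$

**Lemma 2.** Let $1\le q<2$. There are $\beta>0$, $\kappa\in\mathbb R$, an interval $I=[1-r,1+r]$ with $0<r<1/3$, and a positive measure $\rho$ on $I\cup\{2\}$ such that
$$\Psi_\rho(t)=\kappa-2\sqrt{(1+\beta)(t^q+\beta)}\qquad(t\in I).$$
The measure $\rho$ has mass less than $1$ and has no atoms in $I$.

*Proof.* Put $G(t)=-2\sqrt{(1+\beta)(t^q+\beta)}$, so that $G'(1)=-q$. At $\beta=0$ we have $G''(1)=q(1-q/2)>0$. Fix $\beta>0$ with $G''(1)>0$.

For $\varphi$ smooth near $1$, we first construct a signed measure $T_r\varphi$ on $I$ such that
$$\frac{d^2}{dt^2}\int|t-a|^q\,dT_r\varphi(a)=\varphi(t)\ \text{ inside }I,\qquad T_r\varphi=(\varphi(1)+o(1))\,\omega_r.\tag{5}$$
Here $\omega_r$ is a positive, absolutely continuous measure that does not depend on $\varphi$. As $r\to0$, its mass tends to $0$, and the $o(1)$ is uniform on $I$.

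For $q=1$, take $T_r\varphi=\frac12\varphi(a)\,da$. For $q>1$, let $\nu=2-q$. The eigenvalues in (4) are of order $i^{\nu-1}$. The Gegenbauer coefficients of a smooth function decay faster than any power, and the normalized polynomials grow polynomially in sup norm. Dividing coefficients by eigenvalues therefore defines a right inverse of the operator in (4), bounded from $C^M[-1,1]$ to $C[-1,1]$ for some $M$. It sends the constant $1$ to a positive constant.

Apply this inverse to $y\mapsto\varphi(1+ry)$, which equals $\varphi(1)+O(r)$ in $C^M$, and call the result $\phi$. Let $T_r\varphi$ be the image under $y\mapsto1+ry$ of
$$\frac{r^\nu}{q(q-1)}\,\phi(y)(1-y^2)^{\frac{\nu-1}2}\,dy.$$
Since $(|t|^q)''=q(q-1)|t|^{-\nu}$, this measure satisfies (5).

Next we account for the term $-|t|^q$. Let $\varphi_0=(t^q)''$ and
$$\tilde T_r\varphi=T_r\varphi+\frac{(T_r\varphi)(I)}{1-(T_r\varphi_0)(I)}\,T_r\varphi_0.$$
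The displayed fraction tends to $0$ and equals the mass of $\tilde T_r\varphi$. Hence $\Psi_{\tilde T_r\varphi}''=\varphi$ inside $I$, and still $\tilde T_r\varphi=(\varphi(1)+o(1))\omega_r$.

Finally, let $\psi=\Psi_{\delta_2}$, which satisfies $\psi'(1)=-2q$ and $\psi''(1)=0$. Put
$$\rho=\theta\delta_2+\tilde T_rG''-\theta\,\tilde T_r\psi''.$$
Then $\Psi_\rho''=G''$ inside $I$ for every $\theta$. The equation $\Psi_\rho'(1)=-q$ reads $(-2q+o(1))\theta+o(1)=-q$, and has a solution $\theta=1/2+o(1)$. For this $\theta$, the function $\Psi_\rho-G$ is constant on $I$. The restriction of $\rho$ to $I$ is $(G''(1)+o(1))\omega_r$, which is positive for small $r$. The mass of $\rho$ is $1/2+o(1)$. ∎

**The cost of a pair of words.** For $0\le w\le1$, the function $F_w(t)=|t|^q+w\Psi_\rho(t)$ is convex. On $I$, Lemma 2 gives
$$F_w(t)=\Big(\sqrt{t^q+\beta}-w\sqrt{1+\beta}\Big)^2+P(w),\qquad P(w)=-\beta+\kappa w-(1+\beta)w^2.$$
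So there is $\delta\in(0,1)$, depending only on $q$, such that for every $w\in[1-\delta,1]$ some $t_w$ inside $I$ satisfies
$$\min F_w=F_w(t_w)=P(w)<F_w(1\pm r).\tag{6}$$

Fix $m\ge3$. By Richter's theorem, we can replace $\rho$ by a measure with at most $2m+3$ atoms in $I\cup\{2\}$ while preserving:

- its mass and the two values $\Psi_\rho(1\pm r)$;
- $\Psi_\rho(t_w)$ and $\int\operatorname{sign}(t_w-a)|t_w-a|^{q-1}d\rho(a)$, for each multiple $w$ of $1/m$ in $[1-\delta,1]$.

Zero remains a subgradient of $F_w$ at $t_w$, so (6) remains true for these $w$.

**The code.** Let $b$ be the largest power of two with $b^2\le n$. Let $S\subset\mathbb F_b^m$ be a maximal linear subspace whose distinct words satisfy $H\ge1-\delta$. By maximality, every word is at distance less than $1-\delta$ from $S$. A ball of that radius has at most $2^mb^{(1-\delta)m}$ words. Hence, for large $n$,
$$|S|\ge2^{-m}b^{\delta m}\ge n^{\delta m/8}.$$
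Write $S$ as the solution set of at most $m$ linear equations $\sum_i\gamma_{li}s_i=0$.

**The design.** We use the following views.

- For each position $i$ and each atom $a$ of $\rho$: the view $s_i$, with constant distance $a$ and weight $\rho(\{a\})/m$.
- For each $i<j$: the view $(s_i,s_j)$.
- For each equation $l$ and position $j$: the view $\big(\sum_{i<j}\gamma_{li}s_i,\ s_j\big)$.

Views of the last two kinds have constant distance $\varepsilon$ and share the remaining weight equally. All weights are below $1/2$. There are at most $7m^2$ views, each with at most $n$ values. The views are linear maps, so their histograms are uniform.

A tuple comes from a word of $S$ exactly when the views agree on each symbol, consecutive partial sums are consistent, and each full sum is zero. So $S$ is a design.

**Conclusion.** At $\varepsilon=0$, the function of $t$ minimized in (1) is $F_{H(s,s')}$. By (6), and since $\min F_0=0=P(0)+\beta$, the cost $L^\varepsilon$ converges to
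$$Q(s,s')=P\big(H(s,s')\big)+\beta\,\mathbf 1_{s=s'}.$$
This kernel is translation invariant, so it has constant row sums. The kernel $P(H)$ is a combination of kernels that each involve at most two positions. Thus $Q[\Delta]=\beta\|\Delta\|_2^2$ on $Z(S)$.

The strict inequalities $F_w(t_w)<F_w(1\pm r)$ survive for small $\varepsilon$. By convexity, all minimizers for distinct words then lie in $I\subset[2/3,4/3]$, which gives assumption 2. Proposition 2 with $m=\lfloor\sqrt{K/7}\rfloor$ proves the theorem. ∎

### 5.5 Proof of Theorem 3: Superpolynomial size for $q>2$

Write the conjugate exponent as $q'=q/(q-1)=2-\theta$, with $0<\theta<1$. Put $l=\lfloor1/\theta\rfloor+1$ and $j=2l-2$. Since $1<l\theta<2$, we have
$$2\le l\le j,\qquad j\text{ even},\qquad j<lq'<j+1.$$
We will produce the kernel $-H^{lq'}$ by restricting polynomials to random curves, a device borrowed from local decoding [8].

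**The design.** Take integers $d,v,e\ge1$ and a prime $p\ge4jld$. (In this proof, $d$ is a degree.) Let $\mathcal G$ be the set of the $p^{jv}$ polynomial maps $\gamma:\mathbb F_p\to\mathbb F_p^v$ of degree less than $j$. For uniform $\gamma$, the values at any $j$ distinct parameters are independent and uniform. In particular, any $j$ points lie on a common curve.

Let $S$ be the vector space of functions $s:\mathbb F_p^v\to\mathbb F_p^e$ such that every $s\circ\gamma$ is a polynomial of degree less than $jd$. It contains all polynomial maps of total degree at most $d$, so
$$|S|\ge p^{e\binom{v+d}d}.$$
The views are the restrictions $s\circ\gamma$, each with at most $p^{ejd}$ values, together with one constant view. A tuple of restrictions comes from an element of $S$ exactly when the restrictions agree wherever curves meet. So $S$ is a design.

Two distinct restrictions agree at no more than $jd-1$ parameters. Apply this to the lines through a point where $s$ and $s'$ differ. It shows that $H(s,s')\ge1-jd/p$, and hence
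$$H(s,s')^l\ge3/4\qquad(s\ne s').\tag{7}$$

**The metrics.** For two restrictions $g,g'$ to a curve $\gamma$, let $C_\gamma(g,g')^{q-1}$ be the probability that $g$ and $g'$ differ at all of $l$ distinct random parameters. For $g\neq g'$, a union bound shows that this probability is at least $3/4$. So $C_\gamma$ has its nonzero values in $[3/4,1]$ and is a metric. Independence gives the exact identity
$$\mathbb E_\gamma\,C_\gamma(s\circ\gamma,s'\circ\gamma)^{q-1}=H(s,s')^l.\tag{8}$$

Give the constant view the weight $1/(1+\varepsilon)$, and share the rest equally among the curves. Substituting $t=\varepsilon^{1/(q-1)}\tau$ in (1), we get
$$\frac{(1+\varepsilon)L^\varepsilon-\varepsilon\,\mathbb E_\gamma C_\gamma^q}{\varepsilon^{q'}}=\min_\tau\left(|\tau|^q+\mathbb E_\gamma\frac{|C_\gamma-\varepsilon^{1/(q-1)}\tau|^q-C_\gamma^q}{\varepsilon^{1/(q-1)}}\right).$$
By (8), the convex function in parentheses converges locally uniformly to $|\tau|^q-qH^l\tau$. Its minimizer therefore tends to $H^{l/(q-1)}$, which lies in $[3/4,1]$ for distinct words by (7). This gives assumption 2. Its minimum tends to the translation invariant kernel
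$$Q=-(q-1)H^{lq'}.$$

**Positivity.** We use the classical argument for conditionally positive definite powers [9]. Let $\sigma=lq'$. For $w\ge0$,
$$\Gamma(-\sigma)\,w^\sigma=\int_0^\infty\Big(\exp(-uw)-\sum_{i=0}^j\frac{(-uw)^i}{i!}\Big)u^{-1-\sigma}\,du,$$
and $\Gamma(-\sigma)<0$ because $j$ is even.

Let $0\ne\Delta\in Z(S)$. Its marginal on any $j$ positions vanishes, so $H^i[\Delta]=0$ for $0\le i\le j$. Hence
$$Q[\Delta]=\frac{q-1}{|\Gamma(-\sigma)|}\int_0^\infty \exp(-uH)[\Delta]\;u^{-1-\sigma}\,du.$$
The kernel $\exp(-uH)$ is a tensor product, over positions, of the kernels $\zeta+(1-\zeta)\mathbf 1_{s_i=s'_i}$, where $\zeta=\exp(-u/p^v)\in(0,1)$. Each factor is positive definite, so $Q[\Delta]>0$. Proposition 2 applies.

**Parameters.** Suppose that $K>p^{jv}$ and $n\ge p^{jd}$. The largest $e$ with $p^{ejd}\le n$ satisfies $p^{ejd}\ge\sqrt n$, so
$$N_q(K,n)\ge n^{\binom{v+d}{d}/(2jd)}.$$

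For the first bound, take $d=2$, a fixed prime $p\ge8jl$, and the largest admissible $v$. The exponent is at least $v^2/(8j)\ge c\log^2K$.

For the second, take $v=2$, the largest prime $p$ with $p^{2j}<K$, and $d=\lfloor p/(4jl)\rfloor$. Then $p^{jd}\le p^p\le2^K\le n$. By Bertrand's postulate, the exponent is at least $d/(4j)\ge K^c$. ∎

## 6 Conclusion

Prescribing a small number of nodes, as in [14], cannot in general produce an exact FGW barycenter. For the quadratic loss, the required number is essentially the square of the Wasserstein bound. For every other exponent it is superpolynomial.

Several questions remain open. For $q\ne2$ we have no matching upper bound: when the structure may be any matrix, the proof of Proposition 1 gives only $n^K$. Our constructions use features to select a design, so they do not cover $\alpha=1$, and for $q\ne2$ they use unequal weights $\lambda_k$. Finally, the bounds concern exact minimizers and do not rule out small approximate barycenters.
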